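# Sharp Margin Exponents for Task Confusion in Pretrained Class-Incremental Learning: From Gaussian to Sub-Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-incremental learning (class-IL) never trains on two tasks together, and the excess risk this causes is the task-confusion (TC) gap. The Relaxed Infeasibility Theorem of Khademi Nori and Wang bounds this gap exponentially in a Mahalanobis margin. It requires Gaussian features and tightly clustered tasks, and its sub-Gaussian extension was left open. We determine the optimal exponent for sub-Gaussian features, with arbitrary covariances, in every dimension $p$ and with no clustering condition.

Let $x$ be the cross-task margin divided by the sub-Gaussian constant. If the head may compare stored moments of different tasks, the exponent is $x/8$. If each task is scored on its own, the exponent has three phases: it is zero for $x\le2p$, follows a chi-square rate function up to $x=4p$, and equals $x/8-\frac p2\log2$ afterwards. Both exponents are attained by correcting any head that is optimal within tasks. Both are optimal over all learners of their kind, up to polynomial factors that do not involve $p$. Under the original hypotheses, our bound also improves the constant $1/16$ to $9/128$ and replaces a prefactor linear in the number of classes by a constant.

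## 1 Introduction

A common design in class-IL freezes a pretrained backbone and fits a light head on its features, often from class means and covariances [Hayes and Kanan, 2020, Goswami et al., 2023]. Even if such a learner avoids catastrophic forgetting (CF), it may confuse classes that arrived in different tasks [Khademi Nori and Kim, 2024].

Khademi Nori and Wang [2026a, Theorem 3.4] prove that this confusion is exponentially small in the Mahalanobis margin between task centroids. Two hypotheses limit their theorem. The first is a spread condition, which they report to fail on their benchmarks. The second is Gaussianity, which their proof uses to identify the prototype head with the Bayes rule. Without Gaussianity a head built from moments need not be the Bayes rule, and they leave the sub-Gaussian case open (their Remark E.3).

**This paper.** We settle the sub-Gaussian case and remove the spread condition. The answer depends on whether the learner is *task-local*, meaning that the logits of each task are built from that task alone. A prototype head with one covariance per class is task-local. A head that pools covariances over tasks is not.

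Suppose that classes in different tasks have squared Mahalanobis distance at least $\gamma$, and that each sub-Gaussian proxy is at most $\tau$ times the class covariance. Put $x=\gamma/\tau$. Up to polynomial factors, the best worst-case TC gap is $e^{-x/8}$ over all learners and $e^{-\mathcal E_p(x)}$ over task-local learners, where

$$
\mathcal E_p(x):=\max_{0\le\lambda\le1/4}\Big\{\frac{\lambda x}2+\frac p2\log(1-2\lambda)\Big\}
=\begin{cases}
0,&x\le2p,\\[2pt]
\dfrac x4-\dfrac p2-\dfrac p2\log\dfrac{x}{2p},&2p\le x\le4p,\\[6pt]
\dfrac x8-\dfrac p2\log2,&x\ge4p.
\end{cases}\tag{1}
$$

**Contributions and findings.** **(1)** Upper bounds with these two exponents, for arbitrary covariances and any CF-optimal base head (Theorem 3.4(a)). They persist when the moments are estimated (Corollary 3.6). **(2)** Matching lower bounds against arbitrary learning algorithms (Theorem 3.4(b)). The task-local one rests on a cyclic configuration of classes (§4). **(3)** A better exponent and prefactor under the original hypotheses (Corollary 3.5). **(4)** A two-dimensional example in which the Gaussian-likelihood head has a constant TC gap at every margin (Remark 3.7).

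**Related work.** The closest result after the theorem above is Corollary 5.3 of Khademi Nori and Wang [2026b]. For Gaussian classes with one shared covariance, they add a per-task correction, called a gauge, to a softmax head. They obtain the exponent $1/8$ in the class-level margin. We take the idea of a gauge from that paper. Our bound has the same exponent without either distributional hypothesis, at the cost of a prefactor larger by $4C$, with $C$ classes per task.

Several of our tools are known. The linear test between two classes goes back to Anderson and Bahadur [1962], and its sub-Gaussian rate is an instance of the affine detectors of Juditsky and Nemirovski [2016]. The factor two lost in ranking a tournament by wins appears in Balcan et al. [2008]. We bound quadratic forms by Gaussian linearisation, as Hsu et al. [2012] do. Our $x/8$ upper bound combines the first three of these tools.

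Outside the Gaussian model, Aoshima and Yata [2015] prove consistency and asymptotic normality for quadratic classifiers, and Nguyen et al. [2020] derive the minimum-Mahalanobis rule from moment constraints. The main novelty here is the exponent (1), together with the proof that no task-local learner improves on it.

## 2 Preliminaries

There are $T\ge2$ tasks $\mathcal Y^{(1)},\dots,\mathcal Y^{(T)}$ with $C$ classes each, and $N=TC$. Class $k$ belongs to task $t(k)$ and has prior $\pi_k$. Given class $k$, the frozen feature vector $Z\in\mathbb R^p$ has law $\mathbb P_k$, mean $\mu_k$ and covariance $\Sigma_k\succ0$. A *head* is a measurable map $f:\mathbb R^p\to\mathbb R^N$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

**Loss-matrix decomposition.** We use per-pair losses, as in the proof of Khademi Nori and Wang [2026a]. Their Condition (L) becomes the requirement that $v:\mathbb R\to[0,M]$ vanish on $(0,\infty)$. The *zero-one loss* has $v(u)=M$ for $u<0$ and $v(0)=M/2$. The loss matrix has entries

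$$
\rho_{kl}(f)=\frac{\pi_k\,\mathbb E_k\,v(f_k-f_l)+\pi_l\,\mathbb E_l\,v(f_l-f_k)}{N-1},\qquad k\ne l.
$$

Let $S_{\rm diag}$ and $S_{\rm off}$ be the sums of these entries over ordered pairs in the same task and in different tasks. A head is *CF-optimal* if it minimises $S_{\rm diag}$, and

$$
\mathrm{TC\ gap}(f):=(S_{\rm diag}+S_{\rm off})(f)-\inf_g\,(S_{\rm diag}+S_{\rm off})(g).
$$

Since $S_{\rm off}\ge0$, every CF-optimal head satisfies

$$
\mathrm{TC\ gap}(f)\le S_{\rm off}(f)\le\frac{2M}{N-1}\sum_k\pi_k\sum_{l:\,t(l)\ne t(k)}\mathbb P_k[f_k\le f_l].\tag{2}
$$

We take both optimisations over all heads. Our upper bounds control $S_{\rm off}$, so they also hold relative to any smaller class of heads.

**The Gaussian theorem.** Let $\mu^{(i)}$ and $\Sigma^{(i)}$ be the averages of the class means and covariances in task $i$. Put $M_{ij}=(\Sigma^{(i)}+\Sigma^{(j)})/2$ and $\|u\|_{ij}^2=u^\top M_{ij}^{-1}u$.

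| Symbol | Meaning |
|---|---|
| $\gamma_{ij},\ \gamma_{\min}$ | $\lVert\mu^{(i)}-\mu^{(j)}\rVert_{ij}^2$, and its minimum over $i\ne j$ |
| $\nu$ | $\max_{i\ne j}2\gamma_{ij}^{-1/2}\big(\max_{k\in\mathcal Y^{(i)}}\lVert\mu_k-\mu^{(i)}\rVert_{ij}+\max_{l\in\mathcal Y^{(j)}}\lVert\mu_l-\mu^{(j)}\rVert_{ij}\big)$ |
| $\kappa$ | the least number with $\Sigma_k\preceq\kappa\Sigma^{(t(k))}$ for all $k$ |

**Theorem 2.1** (**Relaxed Infeasibility** [Khademi Nori and Wang, 2026a, Thm. 3.4])**.** *For Gaussian classes, under Condition (L) and the spread condition $\nu\le1/2$, a CF-optimal prototype head that realises the pairwise Bayes rule satisfies*

$$
\mathrm{TC\ gap}\le MN\,\frac{N-C}{N-1}\exp\Big(-\frac{\gamma_{\min}}{16\kappa}\Big).
$$

The identification with the Bayes rule is their equation (18). Their statement also lists bounded features and task incompatibility. Neither is used in deriving the bound, and we assume neither.

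## 3 Sub-Gaussian Representations and the Sharp Relaxed Infeasibility Theorem

This section defines the two kinds of learner, gives a head of each kind, and states that both heads have the optimal exponent.

**The class-level margin.** For moments $\theta=(\mu,\Sigma)$ and $\theta'=(\mu',\Sigma')$, let

$$
D(\theta,\theta'):=(\mu'-\mu)^\top\Big(\frac{\Sigma+\Sigma'}2\Big)^{-1}(\mu'-\mu)=\max_{w\ne0}\frac{2\,(w^\top(\mu'-\mu))^2}{w^\top(\Sigma+\Sigma')w}.\tag{3}
$$

Write $D_{kl}$ for its value on classes $k,l$, and $D_{\min}$ for the minimum over $t(k)\ne t(l)$. Some such quantity is needed once spread is unrestricted, because two tasks with distant centroids can contain identically distributed classes.

**Assumption 3.1** (Sub-Gaussian features)**.** For some $\tau\ge1$, every class $k$ and every $u\in\mathbb R^p$,

$$
\mathbb E_k\exp\big(u^\top(Z-\mu_k)\big)\le\exp\big(\tau\,u^\top\Sigma_ku/2\big).
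$$

The case $\tau=1$ covers both branches of Assumption 3.2(iv) of Khademi Nori and Wang [2026a].

**Definition 3.2** (Problems and learners)**.** A *problem* consists of priors, class laws and a CF-optimal *base head* $f$ with logits in $[0,1]$. It is *$(\gamma,\tau)$-admissible* if Assumption 3.1 holds and $D_{\min}\ge\gamma$.

For each task, a *learner* receives the base logits, the exact class means and covariances, and $n\ge0$ independent samples per class. It may use a random seed, and it outputs a head. It is *task-local* if the logits it outputs for each task depend only on the input of that task, the task index and the seed.

The base head expresses the premise that CF has been solved. For the zero-one loss, the within-task posteriors are an example, and any CF-optimal head can be mapped into $[0,1]$ by an increasing function. For other bounded heads, multiply the gauges below by the range of the logits.

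**Two gauges.** A *gauge* is a family of functions $G_1,\dots,G_T$, acting by $(f+G)_k=f_k+G_{t(k)}$. It leaves within-task differences unchanged, so it preserves CF-optimality.

The *local gauge* uses the prototype scores $q_k(z)=(z-\mu_k)^\top\Sigma_k^{-1}(z-\mu_k)$:

$$
G_i^{\rm loc}(z):=-\min_{k\in\mathcal Y^{(i)}}q_k(z).
$$

The *coupled gauge* uses a tournament. For classes $k,l$ in different tasks, let $w=(\Sigma_k+\Sigma_l)^{-1}(\mu_l-\mu_k)$ and $\sigma_r^2=w^\top\Sigma_rw$ for $r\in\{k,l\}$. Say that $k$ *beats* $l$ at $z$ if

$$
w^\top(z-\mu_k)/\sigma_k<w^\top(\mu_l-z)/\sigma_l.
$$

Task $i$ wins against task $j$ if some class of $i$ beats every class of $j$. Two classes cannot beat each other, so the two tasks cannot both win. If neither wins, award the win to the smaller index. Let $G_i^{\rm cpl}(z)$ be twice the number of wins of task $i$.

**Lemma 3.3** (Pairwise bounds)**.** *Under Assumption 3.1, if $D_{kl}\ge\gamma>0$ and $x=\gamma/\tau$, then*

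$$
\mathbb P_k[k\text{ does not beat }l]\le e^{-x/8},\qquad
\mathbb P_k[q_l\le q_k+2]\le2\sqrt{1+x}\;e^{-\mathcal E_p(x)}.
$$

**Reading the exponent.** Split the whitened residual of class $k$ into a component of length $a$ along the discriminant direction and an orthogonal component of length $b$. The proof (§A.1) shows that $q_l\le q_k$ forces $4a^2+2b^2\ge\gamma$. Take $\tau=1$. For $\gamma\le2p$, the typical value $b^2\approx p$ already reaches this threshold. For $2p\le\gamma\le4p$, the most likely way to reach it is to enlarge $b$. Beyond $4p$, the value of $b^2$ stays at $2p$ and $a$ supplies the rest.

**Theorem 3.4** (Sharp Relaxed Infeasibility)**.** *Let $p\ge1$, $\gamma>0$, $\tau\ge1$ and $x=\gamma/\tau$.*

*(a) Assume:*

1. *the problem is $(\gamma,\tau)$-admissible, with base head $f$;*
2. *the loss satisfies Condition (L).*

*Then*

$$
\mathrm{TC\ gap}(f+G^{\rm cpl})\le4MC\,e^{-x/8},\qquad
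\mathrm{TC\ gap}(f+G^{\rm loc})\le4MC\sqrt{1+x}\;e^{-\mathcal E_p(x)}.\tag{4}
$$

*The prototype head $(-q_k)_k$ itself has $S_{\rm off}\le4M\sqrt{1+x}\,e^{-\mathcal E_p(x)}$.*

*(b) Take the zero-one loss and any $n\ge0$, and put*

$$
c_\star:=\frac{cM}{\tau N^2(n+1)(1+x)^4}.
$$

*Every learner has expected TC gap at least $c_\star e^{-x/8}$ on some $(\gamma,\tau)$-admissible problem. Every task-local learner has expected TC gap at least $c_\star e^{-\mathcal E_p(x)}$ on some such problem. These problems have uniform priors, bounded features, $\nu=0$, $\kappa=1$ and $\gamma_{\min}=D_{\min}$.*

Part (a) is proved in §A.2 and part (b) in §B.3. Together they determine the logarithm of each minimax TC gap up to an additive $O(\log(\tau N(n+2)(2+x)))$, uniformly in $p$.

The hard problems lie in the negligible-spread regime, where the Gaussian rate is $e^{-\gamma_{\min}/8}$. For $\tau=1$ and polynomial sample size, that rate therefore survives for coupled heads. Task-local heads lose a factor $2^{p/2}$ when $\gamma\ge4p$, up to the polynomial factors, and have no exponential attenuation when $\gamma\le2p$.

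**Corollary 3.5** (Centroid margin)**.** *Under Assumption 3.1 and Condition (L), suppose $\gamma_{\min}>0$ and $\nu<2$. Then $D_{\min}\ge(1-\nu/2)^2\gamma_{\min}/\kappa$, so Theorem 3.4(a) applies with this value of $\gamma$. Moreover, there is a gauge $G$, computed from the class moments, such that*

$$
\mathrm{TC\ gap}(f+G)\le S_{\rm off}(f+G)\le4M\,\frac{N-C}{N-1}\exp\Big(-\frac{(1-\nu/2)^2}{8\kappa\tau}\,\gamma_{\min}\Big).\tag{5}
$$

For $\tau=1$ and $\nu\le1/2$, the exponent in (5) is at least $9\gamma_{\min}/(128\kappa)$. The prefactor is $4/N$ times that of Theorem 2.1. The Bayes rule minimises every pairwise error, so (5) also holds for the head in that theorem.

**Corollary 3.6** (Estimated moments)**.** *There is an absolute constant $K$ with the following property. If the two gauges are computed from sample means and covariances, with $n\ge K\tau^2(p+\gamma)(1+\gamma)^2$, then (4) holds in expectation with $4$ replaced by $K$.*

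*Remark 3.7* (The Gaussian likelihood fails in dimension two). The logits $-q_k-\log\det\Sigma_k$ are Bayes-optimal for Gaussian classes with uniform priors, but they admit no sub-Gaussian margin bound that tends to zero.

Take $T=2$, uniform priors and the zero-one loss. Give every class of task 1 the law of $(\epsilon_1,(\epsilon_2+\epsilon_3)/\sqrt2)$, with independent random signs $\epsilon_i$. Give every class of task 2 the uniform law on a rectangle, with mean $(\sqrt\gamma,0)$ and covariance $\operatorname{diag}(1,e^{-(\sqrt\gamma+1)^2})$. Then $\tau=1$ and $\gamma_{\min}=\gamma$.

The points $(\pm1,0)$ carry half the mass of task 1. At these points its logits equal $-1$, while those of task 2 are nonnegative. Correcting the head at these two points lowers the total loss by $MC^2/(N(N-1))$. The TC gap thus exceeds $M/4$ for every $\gamma$.

## 4 Infeasibility for Task-Local Learners

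A task-local learner assigns a number to each class at a test point without knowing the competing class. Its preferences at that point are therefore transitive. As in Condorcet's paradox, we construct a cycle of classes in which each ought to be preferred to the next.

Call a law *$\tau$-regular* if it has bounded support and satisfies Assumption 3.1. Call it *singular* if it is carried by a Lebesgue-null set.

**Lemma 4.1** (Cyclic configuration)**.** *Let $p\ge7$ and $x=\gamma/\tau>0$. There are an integer $m$ with $4\le m\le4+x$, a random point $z\in\mathbb R^p$, and random moments $(\theta_s)_{s\in\mathbb Z_m}$ with the following property. For every $s$ there is a random triple $(\theta,\theta',B)$ such that:*

1. *$D(\theta,\theta')\ge\gamma$;*
2. *$B$ is a singular $\tau$-regular law with moments $\theta$;*
3. *for every measurable $h$ with values in $[0,1]$,*

$$
\mathbb E\int h(\theta,\theta',y)\,B(dy)\ \ge\ \beta\Big(\mathbb E\,h(\theta_s,\theta_{s+1},z)-\frac1{4m}\Big),\qquad\beta=\frac{c\,e^{-\mathcal E_p(x)}}{\tau(1+x)^3}.
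$$

**Reading the construction.** From one class to the next, all but one of $m$ coordinate scales grow by a large factor. This hides the residual of the first class from an observer who knows both sets of moments. The remaining scale is reset, so the sequence closes after $m$ steps.

Each covariance also has a rank-one term pointing to the next mean. This term produces the margin $4a^2+2b^2$ from the upper bound, which is why the exponents agree in all three phases. The proof is in §B.2.

## 5 Limitations and Conclusion

**Limitations.** The polynomial factors are not optimised, and the lower bounds compare with the best measurable head. Cross-entropy loss does not satisfy Condition (L), although softmax heads may serve as base heads under the zero-one loss. We make no empirical claim about particular backbones.

The task-local lower bound uses very ill-conditioned covariances. Some such feature is necessary: if $I\preceq\Sigma_k\preceq K I$ for every class, the task-local nearest-mean rule has pairwise error at most $e^{-x/(8K)}$. We do not determine the optimal exponent under a given bound on conditioning.

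**Conclusion.** Exponential attenuation of task confusion requires neither Gaussian features nor clustered tasks. Comparing stored moments across tasks gives the exponent $x/8$ in every dimension. Scoring tasks separately gives $\mathcal E_p(x)$ at best, and Mahalanobis prototypes without a log-determinant term attain it.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.3 (Pairwise Bounds)

Use $w,\sigma_k,\sigma_l$ from §3. Put $D=D_{kl}$ and $a=w^\top(Z-\mu_k)/\sigma_k$. By the definition of $w$,

$$
w^\top(\mu_l-\mu_k)=\sigma_k^2+\sigma_l^2=D/2.
$$

**Step 1: The linear test.** If $k$ does not beat $l$, then $a\ge(D/2)/(\sigma_k+\sigma_l)\ge\sqrt D/2$. Chernoff's bound gives $\mathbb P_k[a\ge u]\le e^{-u^2/(2\tau)}$ for $u\ge0$, which proves the first claim.

**Step 2: Removing the second covariance.** Two applications of Cauchy–Schwarz give

$$
D/2=w^\top(Z-\mu_k)+w^\top(\mu_l-Z)\le\sigma_ka+\sigma_l\sqrt{q_l}\le\sqrt{D/2}\,\sqrt{a^2+q_l}.
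$$

Hence $\{q_l\le q_k+2\}$ is contained in the event

$$
a^2+q_k\ge\gamma/2-2.\tag{6}
$$

**Step 3: The probability of (6).** Let $X=(\tau\Sigma_k)^{-1/2}(Z-\mu_k)$. Then $a^2+q_k=\tau X^\top AX$, where $A$ has eigenvalues $2,1,\dots,1$. For an independent standard Gaussian vector $g$ and $0\le\lambda<1/4$,

$$
\mathbb E\,e^{\lambda X^\top AX}=\mathbb E\,e^{\sqrt{2\lambda}\,g^\top A^{1/2}X}\le\mathbb E\,e^{\lambda g^\top Ag}=(1-4\lambda)^{-1/2}(1-2\lambda)^{-(p-1)/2}.\tag{7}
$$

Let $\lambda_*$ attain the maximum in (1), and take $\lambda=\lambda_*x/(1+x)$. Then

$$
1-4\lambda\ge\frac1{1+x},\qquad\lambda\Big(\frac x2-2\Big)\ge\frac{\lambda_*x}2-\frac58.
$$

Event (6) implies $X^\top AX\ge x/2-2$. By Markov's inequality, its probability is at most

$$
e^{5/8}\sqrt{1+x}\;e^{-\lambda_*x/2}(1-2\lambda_*)^{-p/2}\le2\sqrt{1+x}\;e^{-\mathcal E_p(x)}.\qquad\square
$$

### A.2 Proof of Theorem 3.4(a)

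Fix $k\in\mathcal Y^{(i)}$.

**Step 1: The local gauge.** Let $l\in\mathcal Y^{(j)}$ with $j\ne i$. If $f_k+G_i^{\rm loc}\le f_l+G_j^{\rm loc}$, then $q_r\le q_k+1$ for some $r\in\mathcal Y^{(j)}$. A union bound over these $C$ classes, Lemma 3.3 and (2) give the second bound in (4). For the prototype head the union bound is unnecessary.

**Step 2: Ranking by wins.** Suppose task $i$ loses $\ell$ matches at a point $z$. Let $J$ be the set of tasks with at most $\ell$ losses. Counting the matches inside $J$ gives $|J|(|J|-1)/2\le\ell|J|$. So at most $2\ell$ other tasks have as many wins as $i$ or more. Every class in a task with fewer wins has a strictly smaller gauged logit than $k$.

Consequently, if $\mathbb P_k[t(k)\text{ loses to }j]\le\varepsilon$ for all $k$ and all $j\ne t(k)$, then (2) yields

$$
S_{\rm off}(f+G)\le\frac{2M}{N-1}\cdot2C(T-1)\varepsilon=4M\,\frac{N-C}{N-1}\,\varepsilon.\tag{8}
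$$

This holds for the gauge $G$ given by twice the number of wins in any tournament on the tasks.

**Step 3: The coupled gauge.** If task $i$ loses to task $j$, then $k$ fails to beat some class of $j$. Lemma 3.3 permits $\varepsilon=Ce^{-x/8}$ in (8). $\square$

### A.3 Proof of Corollary 3.5 (Centroid Margin)

For $i<j$, put $w=\gamma_{ij}^{-1/2}M_{ij}^{-1}(\mu^{(j)}-\mu^{(i)})$, so that $w^\top M_{ij}w=1$. Cauchy–Schwarz gives

$$
\delta:=\min_{l\in\mathcal Y^{(j)}}w^\top\mu_l-\max_{k\in\mathcal Y^{(i)}}w^\top\mu_k\ge(1-\nu/2)\sqrt{\gamma_{ij}}.
$$

Since $w^\top(\Sigma_k+\Sigma_l)w\le2\kappa$, formula (3) gives the bound on $D_{\min}$.

Let $s_i^2=w^\top\Sigma^{(i)}w$ and $s_j^2=w^\top\Sigma^{(j)}w$, so that $s_i+s_j\le2$. Decide the match by thresholding $w^\top z$ at the point that divides the gap $\delta$ in the ratio $s_i:s_j$. For a class of task $i$, the projected mean is at least $\delta s_i/2$ from the threshold, and the projected variance is at most $\kappa s_i^2$. Its task therefore loses with probability at most $e^{-\delta^2/(8\kappa\tau)}$. The same holds for task $j$, and (8) gives (5). $\square$

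### A.4 Proof of Corollary 3.6 (Estimated Moments)

**Step 1: Accuracy of the estimates.** We use Theorem 4.6.1 of Vershynin [2018] in the following form. Take $n\ge p+u$ independent centred isotropic vectors with sub-Gaussian norm $O(\sqrt\tau)$. With probability at least $1-2e^{-u}$, their empirical second-moment matrix is within $O(\tau\sqrt{(p+u)/n})$ of $I$ in operator norm.

The argument in (7), with $A=I$ and $\lambda=1/4$, shows that the whitened error of a sample mean has squared norm at most $\tau(2p+4u)/n$ with probability at least $1-e^{-u}$.

Take $u=\gamma$ and $\varepsilon=c/(1+\gamma)$, with $c$ small. For $K$ large, each class satisfies

$$
q_r(\widehat\mu_r)\le\varepsilon^2,\qquad(1-\varepsilon)\Sigma_r\preceq\widehat\Sigma_r\preceq(1+\varepsilon)\Sigma_r
$$

with probability at least $1-3e^{-\gamma}$. Degenerate estimates may be handled arbitrarily. Condition on this event for two classes $k,l$ in different tasks.

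**Step 2: The pairwise errors.** For $r\in\{k,l\}$ we have $|\widehat q_r-q_r|\le O(\varepsilon)(1+q_r)$ everywhere. Thus $\widehat q_l\le\widehat q_k+1$ implies $q_k\ge\gamma/2$ or $q_l\le q_k+2$. Both alternatives imply (6), whose probability was bounded in §A.1.

For the linear test, (3) gives $\widehat D_{kl}^{1/2}\ge(\sqrt\gamma-2\varepsilon)/\sqrt{1+\varepsilon}$. By Step 1 of §A.1, the estimated test fails only if

$$
\frac{\widehat w^\top(Z-\mu_k)}{(\widehat w^\top\Sigma_k\widehat w)^{1/2}}\ge\frac{\sqrt{1-\varepsilon}}2\,\widehat D_{kl}^{1/2}-\varepsilon\ge\frac{\sqrt\gamma}2-O(\varepsilon)(1+\sqrt\gamma).
$$

This has probability $O(e^{-x/8})$.

**Step 3: Aggregation.** The excluded samples add at most $6e^{-\gamma}\le6e^{-x/8}\le6e^{-\mathcal E_p(x)}$ to each pairwise error. The argument of §A.2 is linear in these errors, so it applies in expectation. $\square$

## B Proofs of the Lower Bounds

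### B.1 Two Auxiliary Lemmas

Call a random variable or vector *standard* if it is centred, has identity covariance and is $1$-regular. Random signs and uniform variables on $[-\sqrt3,\sqrt3]$ are standard, as the power series of their Laplace transforms show. Affine images of independent standard variables are $1$-regular. A mixture of two $\tau$-regular laws with the same moments is $\tau$-regular.

**Lemma B.1** (Atoms)**.** *For $|a|\le1$, some finitely supported standard variable takes the value $a$ with probability at least $1/4$. For every $a\ge0$, some finitely supported standard variable $U_a$ satisfies $\mathbb P[U_a=a]\ge c(1+a^2)^{-2}e^{-a^2/2}$.*

*Proof.* Let $\epsilon_0,\epsilon_1,\dots$ be independent signs. For the first claim, use $\epsilon_0\cos\varphi+\epsilon_1\sin\varphi$ with $\cos\varphi+\sin\varphi=a$.

For the second, put $J=\lceil(a+2)^4\rceil$ and $S=J^{-1/2}\sum_{i=1}^J\epsilon_i$. Choose a possible value $u\in[a,a+2/\sqrt J]$ of $S$. The entropy lower bound for binomial coefficients gives

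$$
(J+1)\,\mathbb P[S=u]\ge\exp\Big(-J\sum_{j\ge1}\frac{(u^2/J)^j}{2j(2j-1)}\Big)\ge e^{-u^2/2-u^4/J}\ge e^{-a^2/2-2}.
$$

Take $U_a=S\cos\varphi+\epsilon_0\sin\varphi$, where $u\cos\varphi+\sin\varphi=a$. $\square$

For $\theta=(\mu,\Sigma)$, let $Q_\theta$ be the law of $\mu+\Sigma^{1/2}W$, with $W$ uniform on $[-\sqrt3,\sqrt3]^p$. A *reference problem* has uniform priors and base head zero, and gives all classes of task $i$ one law $Q_{\theta^{(i)}}$.

From now on $v$ is the zero-one loss, so $v(u)+v(-u)=M$. When the priors are uniform and the classes within each task have the same law, $S_{\rm diag}$ is therefore constant, and every head is CF-optimal.

The next lemma is the usual device of adding a component too rare to appear in the sample.

**Lemma B.2** (Planting)**.** *Fix a reference problem, tasks $i\ne j$, and a singular $\tau$-regular law $B$ with moments $\theta^{(i)}$. Let $\widehat f$ be a learner's output on the reference problem, and put*

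$$
H:=\frac1{MC^2}\sum_{k\in\mathcal Y^{(i)},\,l\in\mathcal Y^{(j)}}\mathbb E\int v(\widehat f_k-\widehat f_l)\,dB.
$$

*Replace the law of each class of task $i$ by $(1-\eta)Q_{\theta^{(i)}}+\eta B$, where $\eta=1/(nC+1)$. The new problem has the same moments and $\tau$-regular classes. On it, the learner has expected TC gap at least $MH/(2N^2(n+1))$.*

*Proof.* Let $A$ be a null set carrying $B$. Given any head $g$, change it on $A$ so that the classes of task $i$ have logit $1$ and all others have logit $0$. Only task $i$ puts mass on $A$, and $S_{\rm diag}$ is constant. Comparison with the changed head shows that, in the new problem,

$$
\mathrm{TC\ gap}(g)\ge\frac{2\eta}{N(N-1)}\sum_{k\in\mathcal Y^{(i)},\,l\in\mathcal Y^{(j)}}\int v(g_k-g_l)\,dB.
$$

With probability $(1-\eta)^{nC}\ge1/e$, no training point comes from $B$. Given this event, the learner's input has the same law as in the reference problem. The claim follows from $2\eta C^2/e\ge1/(2(n+1))$. $\square$

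### B.2 Proof of Lemma 4.1 (Cyclic Configuration)

We first reduce the range of parameters and define the cycle. We then check its margins, show that one residual is hidden, and build the law $B$.

**Step 1: Reductions.** It suffices to treat $\tau=1$ and $\gamma=x$. For general $\tau$, divide all covariances by $\tau$ and replace $B$ by $\tau^{-1}B+(1-\tau^{-1})\delta_\mu$, where $\mu$ is its mean. The new law is singular and $\tau$-regular, and has the rescaled covariance. Margins are multiplied by $\tau$, and $\beta$ is divided by $\tau$.

We may also assume $p\le p':=\max\{7,\lceil x/2\rceil\}$. Otherwise $\mathcal E_p(x)=\mathcal E_{p'}(x)=0$, and we use the construction in dimension $p'$. We append independent standard uniform coordinates to $z$ and $B$, zeros to the means, and an identity block to the covariances.

Set $m=p-3$ and $d=p-6$. Then $4\le m\le4+x$.

**Step 2: Parameters.** Define $a,b>0$ and $\alpha\in(0,1/2)$ by

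$$
a^2=1+\frac{(x-4p)_+}4,\qquad b^2=\min\{\max\{x/2,\,p\},\,2p\},\qquad\alpha=\frac{a^2}{2a^2+b^2}.
$$

With $\mathcal I(y)=\frac12\big(y-p-p\log(y/p)\big)$, formula (1) gives

$$
4a^2+2b^2\ge x+4,\qquad a^2/2+\mathcal I(b^2)=\mathcal E_p(x)+1/2.\tag{9}
$$

By Stirling's formula, the $\chi_d^2$ density at any $y\in[p,2p+1]$ is at least

$$
c\,\frac{\sqrt d}y\Big(\frac yd\Big)^{d/2}e^{-(y-d)/2}\ge c\,p^{-1/2}e^{-\mathcal I(y)}.
$$

Here we used $(y/d)^{d/2}\ge(y/p)^{p/2-3}$ and $d\ge p/7$. We integrate this over $[b^2,b^2+1]$, where $\mathcal I'\le1/2$.

Let $F$ be the law on $\mathbb R^d$ whose coordinates are independent normalised sums of standard uniform variables. It is standard and has a density. With enough summands, the central limit theorem gives

$$
F(\|\cdot\|\ge b)\ge c\,p^{-1/2}e^{-\mathcal I(b^2)}.\tag{10}
$$

**Step 3: The cycle.** Write $\mathbb R^p=\mathbb R^3\times\mathbb R^m$, and index the second factor by $\mathbb Z_m$. Let $[s]\in\{0,\dots,m-1\}$ denote the residue of $s$. For a large number $L$, define

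$$
\Lambda_s=\operatorname{diag}\big(L^{[s-i]}\big)_{i\in\mathbb Z_m},\qquad I_s=\mathbb Z_m\setminus\{s,s+1,s+2\}.
$$

Then

$$
(\Lambda_{s+1})_{ii}=L\,(\Lambda_s)_{ii}\quad\text{for }i\ne s+1.\tag{11}
$$

The random *inputs* are independent vectors $\zeta,\xi_0,\dots,\xi_{m-1}\in\mathbb R^m$. The vector $\zeta$ is uniform on $[-1,1]^m$. On the $d$ coordinates in $I_s$, the vector $\xi_s$ has law $F$ conditioned on norm at least $b$. Its other three coordinates are independent and uniform on $[-1,1]$. The inputs have densities and norms at most some $R$, and neither the densities nor $R$ depend on $L$.

Put

$$
z=(0,L^m\zeta),\qquad Y_s=(0,\Lambda_s\xi_s),\qquad e_s=\big((1,[s],[s]^2),0\big),\qquad r_s=-(1-\alpha)e_s-\alpha e_{s+1}.
$$

Define the means by the cyclic linear system

$$
(1-\alpha)\mu_s+\alpha\mu_{s+1}=z-r_s-Y_s,\qquad s\in\mathbb Z_m.\tag{12}
$$

Since $\varrho:=\alpha/(1-\alpha)<1$, it has the unique solution

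$$
\mu_s=\sum_{j=0}^{m-1}\omega_j\,(z-r_{s+j}-Y_{s+j}),\qquad\omega_j=\frac{(-\varrho)^j}{(1-\alpha)\big(1-(-\varrho)^m\big)}.\tag{13}
$$

By uniqueness, the first three coordinates of $\mu_s$ are those of $e_s$. With $\Delta_s=\mu_{s+1}-\mu_s$, equation (12) reads

$$
z=\mu_s+\alpha\Delta_s+r_s+Y_s.\tag{14}
$$

For a small deterministic $\varepsilon>0$, chosen after $L$, set

$$
\Sigma_s=\frac{\alpha^2}{a^2}\,\Delta_s\Delta_s^\top+r_sr_s^\top+\operatorname{diag}(\varepsilon^2I_3,\Lambda_s^2),\qquad\theta_s=(\mu_s,\Sigma_s).
$$

In this display $I_3$ denotes the $3\times3$ identity matrix.

**Step 4: Consecutive classes are separated.** This step uses only that all inputs have norm at most $R$, and that the restriction of $\xi_{s+1}$ to $I_{s+1}$ has norm at least $b$.

Let $u\in\mathbb R^m$ be the unit vector along that restriction, extended by zeros. The first three coordinates of $r_s,r_{s+1},\Delta_{s+1}$ span the same space as those of $e_s,e_{s+1},e_{s+2}$. By the Vandermonde determinant, this space is $\mathbb R^3$. There is therefore a unique $w'\in\mathbb R^3$ for which $w=(w',\,b\Lambda_{s+1}^{-1}u)$ satisfies

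$$
w^\top r_s=w^\top r_{s+1}=0,\qquad\alpha\,w^\top\Delta_{s+1}=a^2.
$$

For fixed $L$, the vector $w'$ is bounded uniformly over $s$ and the inputs. Choose $\varepsilon$ so that $\varepsilon\|w'\|\le1/L$ always.

Coordinate $s+1$ of $u$ vanishes, so (11) gives $\Lambda_s\Lambda_{s+1}^{-1}u=u/L$. Hence $|w^\top Y_s|\le bR/L$, whereas $w^\top Y_{s+1}\ge b^2$. Subtracting (14) at $s$ from (14) at $s+1$ gives

$$
-(1-\alpha)\,w^\top\Delta_s=w^\top(\alpha\Delta_{s+1}+Y_{s+1}-Y_s)\ge a^2+b^2-bR/L.
$$

The two variances are

$$
w^\top\Sigma_sw=\frac{\alpha^2}{a^2}(w^\top\Delta_s)^2+O(L^{-2}),\qquad w^\top\Sigma_{s+1}w=a^2+b^2+O(L^{-2}).
$$

Here and below in this proof, the implied constants do not depend on $L$ or on the inputs. By (3),

$$
\frac2{D(\theta_s,\theta_{s+1})}\le\frac{\alpha^2}{a^2}+\frac{(1-\alpha)^2}{a^2+b^2}+O(L^{-1})=\frac1{2a^2+b^2}+O(L^{-1}).
$$

By (9), $D(\theta_s,\theta_{s+1})\ge x$ once $L$ is large.

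**Step 5: The residual is hidden.** Fix $s$. Form the *erased inputs* by setting the coordinates of $\xi_s$ in $I_s$ to zero. Let $(\theta,\theta')$ be the pair $(\theta_s,\theta_{s+1})$ computed from them. Step 4 applies to the erased inputs, so property 1 holds.

Let $g\in\mathbb R^m$ equal $\Lambda_s\xi_s$ on $I_s$ and zero elsewhere. Form the *shifted inputs* from the original ones by

$$
\zeta\mapsto\zeta+L^{-m}g,\qquad\xi_{s+1}\mapsto\xi_{s+1}+\Lambda_{s+1}^{-1}g,\qquad\xi_{s+2}\mapsto\xi_{s+2}+\chi\Lambda_{s+2}^{-1}g,
$$

where $\chi=\omega_0^{-1}\sum_{j=0}^{m-3}\omega_j$.

Compare the right-hand sides of (12) for the shifted and the erased inputs. They agree at indices $s$ and $s+1$. They differ by $(1-\chi)(0,g)$ at index $s+2$, and by $(0,g)$ at every other index. By (13) and the choice of $\chi$, the two values of $\mu_{s+2}$ agree. By (12), so do the values of $\mu_{s+1}$ and then of $\mu_s$. These three means determine $\theta_s$ and $\theta_{s+1}$. The shifted inputs therefore produce exactly the triple $(\theta,\theta',z+(0,g))$.

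The three shifts are functions of $\xi_s$. They have norm $O(1/L)$, by (11) and because $g$ vanishes at coordinates $s+1$ and $s+2$. Given $\xi_s$, the vector $(\zeta,\xi_{s+1},\xi_{s+2})$ has a fixed density that does not depend on $L$. Translation is continuous in the $L^1$ norm. So for large $L$, the shifted and the original inputs are within total variation distance $1/(4m)$, for every $s$. It follows that

$$
\mathbb E\,h\big(\theta,\theta',z+(0,g)\big)\ge\mathbb E\,h(\theta_s,\theta_{s+1},z)-\frac1{4m}.\tag{15}
$$

**Step 6: The law $B$.** Condition on the erased inputs, and let $\mu_s,\Delta_s$ now denote the values computed from them. By (14),

$$
z+(0,g)=\mu_s+\alpha\Delta_s+r_s+(0,\Lambda_s\xi_s).\tag{16}
$$

Only the restriction of $\xi_s$ to $I_s$ is still random, and it has its original law. Let $B$ be the law of

$$
\mu_s+\frac\alpha a\,U_a\Delta_s+Vr_s+(\varepsilon W,\Lambda_s\Xi),
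$$

built from the following independent standard variables:

- $U_a$ is given by Lemma B.1, and $V$ is a random sign.
- Each of the three coordinates of $W$ is finitely supported, with mass at least $1/4$ at zero.
- The restriction of $\Xi$ to $I_s$ has law $F$.
- Each of the other three coordinates of $\Xi$ has mass at least $1/4$ at the corresponding coordinate of $\xi_s$.

The law $B$ is $1$-regular and has moments $\theta$. Its first three coordinates take finitely many values, so it is singular. This is property 2.

Consider the event that $U_a=a$, $V=1$ and $W=0$, and that $\Xi$ agrees with $\xi_s$ off $I_s$ and has norm at least $b$ on $I_s$. By Lemma B.1, (9), (10) and $p\le7+x$, its probability is at least

$$
2^{-13}\,\mathbb P[U_a=a]\;F(\|\cdot\|\ge b)\ge c\,(1+x)^{-3}e^{-\mathcal E_p(x)}=\beta.
$$

Given this event, a draw from $B$ has the conditional law of (16). So $B$ dominates $\beta$ times that law. Averaging over the erased inputs and applying (15) gives property 3. $\square$

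### B.3 Proof of Theorem 3.4(b)

In each reference problem below, tasks $3,\dots,T$ have identity covariance and means placed so far apart that every margin involving them is at least $\gamma$. The problems produced by Lemma B.2 have bounded features and identical classes within each task. Hence $\nu=0$, $\kappa=1$ and $\gamma_{\min}=D_{\min}$.

**Step 1: Arbitrary learners.** Put $a=\sqrt x/2$. Give tasks 1 and 2 the means $(-a,0,\dots,0)$ and $(a,0,\dots,0)$, and the covariance $I/\tau$. Their margin is $\gamma$.

Let $W$ be uniform on $[-\sqrt3,\sqrt3]^{p-1}$. Let $B_1$ be the mixture that puts weight $1/\tau$ on the law of $(U_a-a,W)$ and the remaining weight on the mean of task 1. Let $B_2$ be its reflection in the first coordinate. These laws are singular and $\tau$-regular, and have the moments of tasks 1 and 2 respectively.

Both laws dominate $\tau^{-1}\mathbb P[U_a=a]$ times the law of $(0,W)$. Apply Lemma B.2 with $(i,j,B)=(1,2,B_1)$ and with $(2,1,B_2)$. Since $v(u)+v(-u)=M$, the two values of $H$ sum to at least

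$$
\tau^{-1}\mathbb P[U_a=a]\ge c\,\tau^{-1}(1+x)^{-2}e^{-x/8}.
$$

One of the two planted problems gives the first lower bound.

For $p\le6$, taking $\lambda=1/4$ in (1) gives $e^{-\mathcal E_p(x)}\le8e^{-x/8}$, so the second lower bound follows as well. From now on let $p\ge7$, and let the learner be task-local.

**Step 2: Some edge of the cycle is misordered.** Draw the configuration of Lemma 4.1 and traverse it twice, with indices $s\in\mathbb Z_{2m}$. Let $i(s)=1$ for even $s$ and $i(s)=2$ for odd $s$. Given the configuration, draw for each $s$ an independent training set from $Q_{\theta_s}$, with $n$ points per class. Draw one independent seed.

By task-locality, the moments $\theta_s$, this training set, the zero base logits and the seed determine logit functions $\widehat f^{\,s}_k$ for $k\in\mathcal Y^{(i(s))}$.

Choose one class from task 1 and one from task 2. Let $u_s$ be the value at $z$ of the logit $\widehat f^{\,s}$ of the chosen class of task $i(s)$. A cyclic sequence either has a strict increase or is constant. In both cases,

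$$
\sum_{s\in\mathbb Z_{2m}}v(u_s-u_{s+1})\ge M.\tag{17}
$$

Define

$$
h_s(\theta,\theta',y):=\frac1{MC^2}\sum_{k\in\mathcal Y^{(i(s))},\ l\in\mathcal Y^{(i(s+1))}}\mathbb E\,v\big(\widehat f_k(y)-\widehat f_l(y)\big).
$$

Here $\widehat f$ is the learner's output on a reference problem in which tasks $i(s)$ and $i(s+1)$ have moments $\theta$ and $\theta'$. By task-locality, the other tasks do not affect $h_s$.

Average (17) over the $C^2$ choices of classes and take expectations. This gives $\sum_s\mathbb E\,h_s(\theta_s,\theta_{s+1},z)\ge1$, so some term is at least $1/(2m)$.

**Step 3: Planting the misordered edge.** For that $s$, Lemma 4.1 provides a realisation $(\theta,\theta',B)$ with $D(\theta,\theta')\ge\gamma$ and

$$
\int h_s(\theta,\theta',y)\,B(dy)\ge\frac\beta{4m}.
$$

The left-hand side is the quantity $H$ of Lemma B.2. That lemma gives a $(\gamma,\tau)$-admissible problem on which

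$$
\mathbb E\,\mathrm{TC\ gap}\ge\frac{M\beta}{8mN^2(n+1)}\ge\frac{cM\,e^{-\mathcal E_p(x)}}{\tau N^2(n+1)(1+x)^4}.\qquad\square
$$
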